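# Optimal Designs for Steady-state Nonlinear Filters: a Convex Small-noise Limit and a Kiefer–Wolfowitz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary signal in continuous time is read by finitely many sensors through white noise of size $\varepsilon$, and a design shares a total precision among them. We study how the steady-state mean square error of the optimal nonlinear filter depends on the design.

Suppose first that the signal comes from a smooth flow with a detectable linearization. Suppose also that the flow is either stabilizable by a process noise of size $\varepsilon$, with convergent stationary laws, or noise-free with a compactly supported SRB law. As $\varepsilon\to0$, the rescaled errors of the sensed quantities converge to those of the Kalman–Bucy filter of the linearization, even if the state is not identifiable. Under uniform observability the same holds for the whole state. When the limiting covariance is nonsingular, the limiting design problem is convex.

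Next, take any square-integrable stationary signal, of Kolmogorov–Sinai entropy $h$, and unit total precision. The infimum over designs of the largest sensor error, divided by $\varepsilon^2$, is at most $2h$ for every $\varepsilon$ and tends to $2h$ as $\varepsilon\to0$. This is a Kiefer–Wolfowitz theorem in which $2h$ replaces the number of parameters.

## 1 Introduction

Let $(x_t)_{t\in\mathbb R}$ be a stationary solution in $\mathbb R^n$ of

$$dx_t=b(x_t)\,dt+\varepsilon L(x_t)\,d\nu_t,\tag{1}$$

and let $s$ sensors deliver the observations

$$dy^{(i)}_t=g_i(x_t)\,dt+\varepsilon\,w_i^{-1/2}\,d\beta^{(i)}_t\qquad(i=1,\dots,s).\tag{2}$$

Here $\nu$ and $\beta$ are standard Brownian motions, and $\beta$ is independent of $(x,\nu)$. The maps $b$ and $g=(g_1,\dots,g_s)$ are smooth with bounded first and second derivatives, and $L$ is bounded and Lipschitz. We allow $L=0$, which covers deterministic chaos. The law $\pi^\varepsilon$ of $x_0$ is assumed to have a finite second moment and to converge weakly to a law $\pi$ as $\varepsilon\to0$.

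The vector of precisions $w\in\mathbb R^s_+$ is the *design*, and sensor $i$ is switched off if $w_i=0$. A *target* is a map $f:\mathbb R^n\to\mathbb R^m$ with the same regularity as $g$. The optimal filter $\hat f$ is the conditional expectation of $f(x_0)$ given the increments of $y$ on $(-\infty,0]$. Its steady-state error matrix is

$$C^\varepsilon_f(w)=\mathbb E\big[(f(x_0)-\hat f)(f(x_0)-\hat f)^T\big].$$

We write $v_i^\varepsilon(w)=C^\varepsilon_{g_i}(w)$ for the error at sensor $i$.

For linear systems in discrete time, Sagnol and Harman [11] showed that the best steady-state design solves a semidefinite program. This answered a question of Singhal and Michailidis, who also asked for an extension to nonlinear filtering [14, Section 4]. A nonlinear filter obeys no Riccati equation. One can design for the linearized system instead, but this needs a justification: the filter may lose track of the state on rare occasions, or never find it, and such events could dominate the mean square error.

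Our first result (Theorem 3.5) gives the justification. Assume that the linearization is detectable, and that it is stabilizable or the system is noise-free with a compactly supported SRB law. Then, for every design with positive weights,

$$\varepsilon^{-2}C_f^\varepsilon(w)\longrightarrow C_f(w):=\int Df\,\Sigma_w\,Df^T\,d\pi,\tag{3}$$

where $\Sigma_w(x)$ is the steady-state Kalman–Bucy covariance along the orbit through $x$. For $f=g$ this needs no global identifiability. For other targets we assume uniform observability. If $C_f$ is nonsingular, its inverse is concave in $w$, so $D$-, $A$- and $E$-optimal design become convex problems in the limit.

Our second result (Theorem 4.1) needs neither a state-space model nor small noise. In linear regression with $n$ parameters, Kiefer and Wolfowitz [6] proved that the smallest possible value of the largest prediction variance is $n\varepsilon^2$, whatever the regressors are. For any square-integrable stationary signal of entropy $h$, we show that

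$$G^\varepsilon_*:=\inf_{w\ge0,\ \sum_i w_i=1}\ \max_i\,v_i^\varepsilon(w)\le 2h\varepsilon^2\quad\text{for all }\varepsilon,\qquad\lim_{\varepsilon\to0}\varepsilon^{-2}G_*^\varepsilon=2h.\tag{4}$$

The bound depends neither on the number of sensors nor on their gains. Together, the two results show that for a noise-free detectable system with compactly supported law, (3) holds for $f=g$ *if and only if* the law is SRB (Corollary 4.2).

**Related Work** Picard [9] proved small-noise efficiency of the extended Kalman filter under uniform hypotheses that keep its error small. For partially observed chaotic systems, Sanz-Alonso and Stuart [12] bounded the long-time error by $O(\varepsilon^2)$ under a contraction hypothesis, and Paulin et al. [8] obtained Gaussian approximations on a fixed time window. In contrast, (3) identifies the steady-state constant, and for $f=g$ it does not presuppose any accurate estimator of the state. The collapse of noise-free Kalman covariances onto the unstable and neutral directions is studied in [3].

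Our main tool is Duncan's formula [5], which equates the *weighted sum* $\sum_iw_iv_i^\varepsilon$ with an information rate. Its use for filtering limits is known; see [17]. We claim no novelty for the resulting link between this sum and entropy. A design criterion depends on the *individual* errors, and these are what we determine. Proposition 3.1 follows the local method of Hájek and Le Cam [16, Chapter 8] and is close in spirit to the bound of Bobrovsky and Zakai [2]. Proposition 3.4 uses Le Cam's one-step estimator. The idea of bounding posterior variances by a maximal information gain appears, for sequential sampling of Gaussian processes, in [15].

**Notation** The Löwner order is written $\preceq$, and a design is *positive* if all $w_i>0$. The flow of $b$ is $\varphi_t$, and $D_t(x)=D\varphi_t(x)$. We put $F=Db$, $Q=LL^T$ and $M=\sum_iw_i\nabla g_i\nabla g_i^T$. Entropy $H(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The letter $c$ denotes constants that may change from line to line.

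## 2 The design problem for a nonlinear filter

An observation of lower precision can be simulated by adding noise. Hence $C_f^\varepsilon(w)$ is nonincreasing in each $w_i$. Also, $x_t-\varphi_t(x_0)\to0$ in probability, so $\pi$ is invariant under the flow.

The *tangent model* along the orbit of $x$ is

$$du_t=F(\varphi_tx)u_t\,dt+L(\varphi_tx)\,d\nu_t,\qquad d\bar y_t^{(i)}=\nabla g_i(\varphi_tx)^Tu_t\,dt+w_i^{-1/2}d\beta^{(i)}_t.\tag{5}$$

Its Kalman–Bucy covariance $\Sigma_t^r(x)$, started from $r\mathbf I$ with $r\ge0$, solves

$$\dot\Sigma=F\Sigma+\Sigma F^T+Q-\Sigma M\Sigma,\tag{6}$$

with coefficients evaluated at $\varphi_tx$. Its observability Gramian is $O_t(x)=\int_0^tD_a(x)^TM(\varphi_ax)D_a(x)\,da$. Call a path $p_t$ *subexponential* if $\limsup_{t\to\infty}t^{-1}\log|p_t|\le0$. We define the steady state $\Sigma_w$ in two regimes.

*The stabilizable regime.* Here we require that, for $\pi$-almost every $x$, each solution of $\dot p_t=F(\varphi_{-t}x)^Tp_t$ with $L(\varphi_{-t}x)^Tp_t=0$ for all $t\ge0$ is subexponential. This holds, for example, if $Q\succ0$ everywhere. We let $\Sigma_w(x)$ be the increasing limit of $\Sigma^0_T(\varphi_{-T}x)$ as $T\to\infty$, viewed as a quadratic form with values in $[0,\infty]$.

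*The noise-free regime.* Here $L=0$, and $\pi^\varepsilon=\pi$ has compact support. Let $\lambda_1(x),\dots,\lambda_n(x)$ be the Lyapunov exponents, and put $\Lambda=\int\sum_j\lambda_j^+\,d\pi$. Let the columns of $B(x)$ be a measurable orthonormal basis of the unstable space $E^u(x)$, which corresponds to the positive exponents. Set

$$J_w(x)=\int_{-\infty}^0B^TD_t^T\,M(\varphi_tx)\,D_tB\,dt,\qquad\Sigma_w(x)=BJ_w(x)^{-1}B^T.\tag{7}$$

The integral converges because $D_tB$ decays exponentially as $t\to-\infty$. If both regimes apply, both definitions give $\Sigma_w=0$.

In the noise-free regime, $\pi$ is called *SRB* (Sinai–Ruelle–Bowen) if its conditional measures on unstable manifolds are absolutely continuous. The condition is empty where $E^u=\{0\}$. After cutting off $b$ outside a large ball, we may regard $\varphi_1$ as a smooth diffeomorphism of a torus. We then have two classical facts.

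- **F1** (unstable manifold theorem, see [1]). An SRB law is a mixture of laws of the form $\gamma(\theta)$, where $\theta$ has a density on an open ball of some $\mathbb R^k$ and $\gamma$ is a $C^1$ embedding. Moreover, $D\gamma(\theta)$ has range $E^u(\gamma(\theta))$ almost surely, and $|\varphi_{-t}\gamma(\theta)-\varphi_{-t}\gamma(\theta')|\le ce^{-at}|\theta-\theta'|$ for $t\ge0$, with $c,a>0$ depending on $\gamma$.
- **F2** ([10], [7]). The entropy of $\varphi_1$ satisfies $h_\pi\le\Lambda$, with equality if and only if $\pi$ is SRB.

We shall refer to the following assumptions.

- **A1.** Either the regime is stabilizable, or it is noise-free and $\pi$ is SRB.
- **A2** (detectability). For $\pi$-almost every $x$, if $Dg(\varphi_tx)D_t(x)u=0$ for all $t\ge0$, then $D_t(x)u$ is subexponential.
- **A3** (uniform observability, used only for targets other than $g$). There are $\tau>0$, a square-integrable matrix function $k$ on $[0,\tau]$, and an open set $\mathcal U$ containing the supports of $\pi$ and all $\pi^\varepsilon$, such that $\Gamma(x)=\int_0^\tau k(t)g(\varphi_tx)\,dt$ satisfies $|\Gamma(x)-\Gamma(x')|\ge|x-x'|$ on $\mathcal U$.

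**Lemma 2.1.** *Assume A2 and one of the two regimes. In the noise-free regime, $J_w\succ0$ almost everywhere for each positive $w$. In both regimes, if $C_f(w)$ is finite and nonsingular for all positive $w$, then $w\mapsto C_f(w)^{-1}$ is concave on the positive designs.*

The next lemma describes a filter linearized around a nearby starting point.

**Lemma 2.2.** *Fix a positive design and $T,r>0$. Let $q$ be a random point such that $(x_0,q)$ is independent of the increments of $(\nu,\beta)$ after time $0$. Suppose that the fourth moment of $e=(x_0-q)/\varepsilon$ is bounded in $\varepsilon$. For each scalar target $f$ there are estimators $\tilde f_t$, based on $q$ and the observations in $[0,t]$, such that for every bounded Lipschitz $\chi$, uniformly in $t\le T$,*

$$\varepsilon^{-2}\,\mathbb E\big[\chi(q)(f(x_t)-\tilde f_t)^2\big]=\mathbb E\big[\chi(x_0)\,p^T\big(\Sigma_t^r+A_t(ee^T-r\mathbf I)A_t^T\big)p\big]+O(\varepsilon).$$

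*Here $p=\nabla f(\varphi_tx_0)$, the matrices are evaluated at $x_0$, and $A_t(x)$ satisfies $rA_tA_t^T\preceq\Sigma^r_t$.*

Both lemmas are proved in the Appendix.

Let $\mathcal W\subset\mathbb R^s_+$ be compact and convex, and assume that its set $\mathcal W^+$ of positive designs is nonempty. A *criterion* is a nonnegative, continuous, concave and isotonic function $\Phi$ of a positive definite matrix, such as $\Phi_D$, $\Phi_A$ or $\Phi_E$. The design problem for the nonlinear filter is

$$\sup_{w\in\mathcal W}\ \Phi\big(\varepsilon^2\,C_f^\varepsilon(w)^{-1}\big).\tag{8}$$

## 3 Convex formulation

We bound each error from below and one weighted sum of the errors from above. The bounds match, so each lower bound is attained. In the four propositions below, $w$ is a fixed positive design and $V_i(w)=C_{g_i}(w)$. Proposition 3.2 is the central step and is proved at the end of this section. The others are proved in the Appendix.

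We start with the lower bound:

**Proposition 3.1.** *Under A1 and A2, every scalar target satisfies $\liminf_{\varepsilon\to0}\varepsilon^{-2}C^\varepsilon_f(w)\ge C_f(w)$.*

The upper bound requires none of A1–A3:

**Proposition 3.2.** *For every $T>0$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}\sum_iw_iv_i^\varepsilon(w)\le\frac1T\int\Big[\int_0^T\operatorname{tr}(M\Sigma_t^1)\,dt+n\log(1+\operatorname{tr}\Sigma_T^1)\Big]d\pi.$$

Its right-hand side involves only the tangent model, and we can let $T\to\infty$:

**Proposition 3.3.** *Assume A2 and one of the two regimes, and let $r\ge0$. Then:*

*(i) $T^{-1}\int\log(1+\operatorname{tr}\Sigma_T^r)\,d\pi\to0$ as $T\to\infty$;*

*(ii) $\limsup_{T\to\infty}T^{-1}\int\!\int_0^T\operatorname{tr}(M\Sigma_t^r)\,dt\,d\pi\le\sum_iw_iV_i(w)<\infty$;*

*(iii) in the noise-free regime, $\sum_iw_iV_i(w)=2\Lambda$.*

Targets that no sensor reads need a separate upper bound:

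**Proposition 3.4.** *Under A1–A3, every scalar target satisfies $\limsup_{\varepsilon\to0}\varepsilon^{-2}C^\varepsilon_f(w)\le C_f(w)<\infty$.*

We can now state the first main result.

**Theorem 3.5.** *Assume A1 and A2. Let $f=g$, or let $f$ be any target and assume A3 as well. Then $\varepsilon^{-2}C_f^\varepsilon(w)\to C_f(w)$ for every positive design $w$, and the limit is finite.*

*If these limits are nonsingular, then $\psi(w)=\Phi(C_f(w)^{-1})$ is concave for every criterion $\Phi$, and the value of Problem (8) converges to $\sup_{\mathcal W^+}\psi$. In particular, a design in $\mathcal W^+$ within $\delta$ of this supremum is within $\delta+o(1)$ of optimal for Problem (8).*

*Proof.* There are three steps.

1. Let $f=g$. Propositions 3.2 and 3.3 show that $\varepsilon^{-2}C_g^\varepsilon(w)$ is bounded as $\varepsilon\to0$, and that each limit point $C'$ satisfies $\sum_iw_iC'_{ii}\le\sum_iw_iV_i(w)$. Proposition 3.1, applied to all linear combinations of the $g_i$, gives $C'\succeq C_g(w)$. Since $w$ is positive, $C'=C_g(w)$.

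2. Under A3, apply Propositions 3.1 and 3.4 to all linear combinations of the coordinates of $f$.

3. By Lemma 2.1, $\psi$ is concave. It is also nonnegative, so $\psi(aw)\le a\psi(w)$ for $a\ge1$. Let $\psi^\varepsilon$ be the objective of (8). Pointwise convergence gives $\liminf_\varepsilon\sup_{\mathcal W}\psi^\varepsilon\ge\sup_{\mathcal W^+}\psi$.

   For the converse, fix $w^0\in\mathcal W^+$ and $\eta>0$. By compactness there are finitely many $w^j\in\mathcal W$ such that every $w\in\mathcal W$ satisfies $w\le w^j+\eta w^0$ for some $j$. Hence $C_f^\varepsilon$ is nonsingular on $\mathcal W$ for small $\varepsilon$, and
   $$\sup_{\mathcal W}\psi^\varepsilon\le\max_j\psi^\varepsilon(w^j+\eta w^0)\longrightarrow\max_j\psi(w^j+\eta w^0)\le(1+\eta)\sup_{\mathcal W^+}\psi.$$
   The last step uses $(w^j+\eta w^0)/(1+\eta)\in\mathcal W^+$. Let $\eta\to0$. $\square$

**Remark 3.6.** Assumption A3 cannot simply be dropped for general targets. Take $b(x)=\tanh(2x)/\tanh2-x$, $L=1$ and $g(x)=\cos x$. Then $\pi$ is uniform on the two sinks $\pm1$, so A1 and A2 hold and the theorem applies to $g$. By symmetry, however, the filter estimates $x_0$ by $0$, and its error does not tend to zero.

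Concave precision functions $\mu_i$, as in [11], are covered by replacing $\mathcal W$ with $\{u:\ 0\le u_i\le\mu_i(w_i)\text{ for all }i,\text{ for some }w\in\mathcal W\}$.

**Proof of Proposition 3.2** Duncan's formula [5] states the following. If $dy=z_t\,dt+d\beta_t$, where $z$ is independent of $\beta$ and $\mathbb E\int_0^T|z_t|^2dt<\infty$, then

$$2I(z;y_{[0,T]})=\int_0^T\mathbb E\big|z_t-\mathbb E[z_t\mid y_{[0,t]}]\big|^2\,dt.\tag{9}$$

The idea is to give the filter an occasional accurate hint about the state, so that linearization becomes valid. Formula (9) then bounds the benefit of the hints by the information they carry.

Let $q_k=x_{kT}+\varepsilon\xi_k$, where the $\xi_k$ are standard Gaussian vectors independent of each other and of everything else. Let $Y_k$ denote the increments of $y$ on $[kT,(k+1)T]$, and put $\mathcal G_k=\sigma(q_0,\dots,q_k,Y_0,\dots,Y_{k-1})$. Write $X$ for the whole path of the state. A filter with a finite window is no better than the steady-state filter. So (9) and the chain rule give

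$$KT\varepsilon^{-2}\sum_iw_iv_i^\varepsilon\le2I(X;Y_0,\dots,Y_{K-1})\le2I(X;q_0)+2\sum_{k<K}\Big[I(X;Y_k\mid\mathcal G_k)+I(X;q_{k+1}\mid\mathcal G_k,Y_k)\Big].\tag{10}$$

The term $I(X;q_0)$ is finite because $x_0$ has a finite second moment.

On each block we use the estimators of Lemma 2.2, with $q=q_k$ and $r=1$. By stationarity, their errors have the same law for all $k$. Since $e=-\xi_k$ is independent of $x_{kT}$, the term in $ee^T-\mathbf I$ has mean zero. Applying (9) conditionally on $\mathcal G_k$, we obtain

$$2I(X;Y_k\mid\mathcal G_k)\le\varepsilon^{-2}\sum_iw_i\int_0^T\mathbb E\big(g_i(x_t)-\tilde g_{i,t}\big)^2dt\ \xrightarrow[\varepsilon\to0]{}\ \int\!\!\int_0^T\operatorname{tr}(M\Sigma^1_t)\,dt\,d\pi.$$

For the remaining term, let $\tilde x$ estimate $x_{(k+1)T}$ coordinatewise as in Lemma 2.2. Put $Z=\varepsilon^{-2}|x_{(k+1)T}-\tilde x|^2$ and $\sigma(x)=\operatorname{tr}\Sigma_T^1(x)$. Gaussian laws maximize entropy for a given covariance, and the logarithm lies below its tangents. Therefore

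$$2I(X;q_{k+1}\mid\mathcal G_k,Y_k)\le n\,\mathbb E\log\big(1+\mathbb E[Z\mid\mathcal G_k,Y_k]\big)\le n\,\mathbb E\Big[\log(1+\sigma(q_k))+\frac{1+Z}{1+\sigma(q_k)}-1\Big].$$

By Lemma 2.2 with $\chi=1/(1+\sigma)$, the right-hand side tends to $n\int\log(1+\sigma)\,d\pi$. Neither bound depends on $k$. Divide (10) by $KT$, let $K\to\infty$, and then let $\varepsilon\to0$. $\square$

## 4 A Kiefer–Wolfowitz theorem

We now replace $g(x_t)$ in (2) by an arbitrary measurable stationary process $z_t\in\mathbb R^s$. We assume only that $\mathbb E|z_0|^2<\infty$, that $z$ is independent of $\beta$, and that its law does not depend on $\varepsilon$.

Let $\zeta_k\in L^2([0,1];\mathbb R^s)$ be the piece of $z$ on $[k,k+1]$. The Kolmogorov–Sinai entropy of $z$ is

$$h=\sup_\alpha\ \lim_{K\to\infty}\frac1K H\big(\alpha(\zeta_0),\dots,\alpha(\zeta_{K-1})\big)\in[0,\infty],$$

where $\alpha$ ranges over measurable maps with finitely many values.

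By martingale convergence, finite-window filtering errors decrease to the steady-state errors. So (9) gives the information rate

$$I^\varepsilon(w):=\lim_{T\to\infty}\frac1TI(z;y_{[0,T]})=\frac{w\cdot v^\varepsilon(w)}{2\varepsilon^2}.\tag{11}$$

By data processing, $I^\varepsilon$ is nondecreasing in each $w_i$. Let $\Delta$ be the probability simplex, put $I_*^\varepsilon=\sup_\Delta I^\varepsilon$, and define $G^\varepsilon_*$ as in (4).

**Theorem 4.1.** *For every such process and every $\varepsilon>0$,*

$$I^\varepsilon_*\ \le\ \varepsilon^{-2}G_*^\varepsilon\ \le\ 2I_*^\varepsilon\ \le\ 2h.$$

*Moreover, $\varepsilon^{-2}G_*^\varepsilon\to2h$ as $\varepsilon\to0$.*

*Proof.* We write $v$ for $v^\varepsilon$ and proceed in four steps.

1. *Equalizing the errors.* Let $w$ be positive and $w\le w'\le(1+\eta)w$. Then $v(w')\le v(w)$, while (11) gives $w\cdot v(w)\le w'\cdot v(w')\le(1+\eta)\,w\cdot v(w')$. Hence
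   $$0\le w_i\big(v_i(w)-v_i(w')\big)\le\eta\,w\cdot v(w).$$
   Together with monotonicity, this shows that $v$ is continuous on the positive designs.

   For $\eta<1/s$, let $\Delta_\eta=\{w\in\Delta:\ w_i\ge\eta\text{ for all }i\}$. Kakutani's theorem gives a design $w\in\Delta_\eta$ that maximizes $u\mapsto u\cdot v(w)$ over $\Delta_\eta$. For this design,
   $$(1-s\eta)\max_iv_i(w)\le w\cdot v(w)\le2\varepsilon^2I_*^\varepsilon.$$
   Letting $\eta\to0$ gives $G_*^\varepsilon\le2\varepsilon^2I_*^\varepsilon$.

2. *The converse.* For $w,w'\in\Delta$ and $a>0$, monotonicity of $I^\varepsilon$ and of $v$ gives
   $$2\varepsilon^2I^\varepsilon(aw')\le(w+aw')\cdot v(w+aw')\le(1+a)\max_iv_i(w).$$
   Since $I^\varepsilon(aw')=I^{\varepsilon/\sqrt a}(w')$, it follows that
   $$\varepsilon^{-2}G_*^\varepsilon\ge\frac2{1+a}\,I_*^{\varepsilon/\sqrt a}.\tag{12}$$
   The choice $a=1$ is the first inequality of the theorem.

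3. *The rate is at most $h$.* Let $w\in\Delta$, let $\alpha$ take finitely many values in $L^2$, and write $\alpha^K=(\alpha(\zeta_k))_{k<K}$. By (9), applied conditionally on $\alpha^K$,
   $$I(z;y_{[0,K]})\le H(\alpha^K)+\frac K{2\varepsilon^2}\,\mathbb E\|\zeta_0-\alpha(\zeta_0)\|^2.$$
   The expectation can be made arbitrarily small, so $I^\varepsilon(w)\le h$.

4. *The rate tends to $h$.* Let $w\in\Delta$ be positive and let $\alpha$ be finite-valued. Then
   $$I(z;y_{[0,K]})\ge H(\alpha^K)-K\,H\big(\alpha(\zeta_0)\mid y_{[0,1]}\big).$$
   An observation at noise level $1/\sqrt j$ is equivalent to $j$ conditionally independent observations at level $1$, and infinitely many of these determine $\zeta_0$. By martingale convergence and monotonicity in $\varepsilon$, the conditional entropy tends to $0$ with $\varepsilon$. Thus $I^\varepsilon(w)\to h$. In (12), let $\varepsilon\to0$ and then $a\to0$. $\square$

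The upper bound extends to any compact set in $L^2$ of observables of a measure-preserving flow, with finitely supported designs and with $h$ the entropy of the flow. Indeed, the root mean square error is a seminorm in the observable and is bounded by the $L^2$ norm, so it suffices to apply the theorem to a fine net.

Returning to model (1), we can say exactly when linearization describes a noise-free system correctly:

**Corollary 4.2.** *In the noise-free regime and under A2, the following are equivalent:*

*(i) $\pi$ is SRB;*

*(ii) $\varepsilon^{-2}C_g^\varepsilon(w)\to C_g(w)$ for every positive design $w$;*

*(iii) $\varepsilon^{-2}G_*^\varepsilon\to2\Lambda$.*

*Proof.* Theorem 3.5 gives (i) $\Rightarrow$ (ii). Let $h$ be the entropy of $z_t=g(x_t)$. By Theorem 4.1, (iii) is equivalent to $h=\Lambda$. Under (ii), this equality follows from (11), step 4 above and Proposition 3.3(iii). Finally, $h\le h_\pi\le\Lambda$, so $h=\Lambda$ implies (i) by F2. $\square$

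**Remark 4.3.** When the conditions of Corollary 4.2 hold, a nearly minimax design can be constructed explicitly. Suppose that no $V_i$ vanishes; a sensor with $V_i=0$ does not enter $J_w$. Start from the uniform design $w^0$ and run the multiplicative algorithm of [13]:

$$w_i^{j+1}=w_i^j\,V_i(w^j)/(2\Lambda).$$

The iterates stay in $\Delta$ by Proposition 3.3(iii). Each $\log V_i$ is convex by Lemma 2.1, so the argument of Cohen, Cousins, Lee and Yang [4] applies. The average $\bar w$ of $w^0,\dots,w^{k-1}$ satisfies

$$\log\frac{V_i(\bar w)}{2\Lambda}\le\frac1k\sum_{j<k}\log\frac{w_i^{j+1}}{w_i^j}\le\frac{\log s}k.$$

Hence $\lim_{\varepsilon\to0}\max_iv_i^\varepsilon(\bar w)/G_*^\varepsilon\le s^{1/k}$.

## References

[1] L. Barreira and Ya. Pesin. *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

[2] B.Z. Bobrovsky and M. Zakai. A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory*, 22:45–52, 1976.

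[3] M. Bocquet, K.S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C.K.R.T. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA J. Uncertain. Quantif.*, 5:304–333, 2017.

[4] M.B. Cohen, B. Cousins, Y.T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019.

[5] T.E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 19:215–220, 1970.

[6] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

[7] F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms. Part I. *Ann. of Math.*, 122:509–539, 1985.

[8] D. Paulin, A. Jasra, D. Crisan, and A. Beskos. Optimization based methods for partially observed chaotic systems. *Found. Comput. Math.*, 19:485–559, 2019.

[9] J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.*, 51:843–885, 1991.

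[10] D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 9:83–87, 1978.

[11] G. Sagnol and R. Harman. Optimal designs for steady-state Kalman filters. ZIB-Report, Zuse Institute Berlin.

[12] D. Sanz-Alonso and A.M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.*, 3:1200–1220, 2015.

[13] S.D. Silvey, D.M. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. *Comm. Statist. Theory Methods*, 7:1379–1389, 1978.

[14] H. Singhal and G. Michailidis. Optimal experiment design in a filtering context with application to sampled network data. *Ann. Appl. Stat.*, 4:78–93, 2010.

[15] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *ICML*, 2010.

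[16] A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] N. Wan, D. Li, and N. Hovakimyan. An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships. arXiv:2201.00995, 2022.

## A Appendix: Remaining proofs

### A.1 Proof of Lemma 2.1

Let $N(x)$ be the space of $u\in E^u(x)$ with $Dg(\varphi_tx)D_tu=0$ for all $t\le0$. For each integer $k>0$ we have $N(\varphi_kx)\subset D_kN(x)$. Since $\pi$ is invariant, the two dimensions have the same mean, so the spaces are equal almost everywhere. Thus every $u\in N(x)$ is also unobserved for all $t\ge0$. By A2, $D_tu$ is subexponential, which for $u\in E^u(x)$ forces $u=0$. So $J_w\succ0$.

For concavity, suppose that $X_w(x)\succ0$ is concave in $w$, that $\eta>0$, and that $C=\eta\mathbf I+\int KX_w^{-1}K^Td\pi$ is finite, where $K(x)$ does not depend on $w$. By the Cauchy–Schwarz inequality,

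$$y^TC^{-1}y=\min\Big\{\eta^{-1}|a_0|^2+\int a^TX_wa\,d\pi\ :\ a_0+\int Ka\,d\pi=y\Big\}.$$

The minimum is attained at $a_0=\eta C^{-1}y$ and $a=X_w^{-1}K^TC^{-1}y$. Hence $C^{-1}$ is concave in $w$.

In the noise-free regime, take $K=Df\,B$ and $X_w=J_w$, which is linear in $w$. In the stabilizable regime, take $K=Df$ and $X_w=\Sigma_T^r(\varphi_{-T}x)^{-1}$ with $r>0$. By the least squares form of the Kalman filter, $u^TX_wu$ is the minimum of

$$|u_0|^2/r+\int_0^T\big(|a_t|^2+u_t^TMu_t\big)\,dt$$

over the paths $\dot u_t=Fu_t+La_t$ that end at $u$. This is a minimum of affine functions of $w$, so it is concave. Let $r\to0$ and then $T\to\infty$. In both regimes, finish by letting $\eta\to0$. $\square$

### A.2 Proof of Lemma 2.2

Let $u_t$ follow (5) along the orbit of $q$, with $u_0=e$. Gronwall's lemma gives $\|x_t-\varphi_tq\|_{L^4}=O(\varepsilon)$ on $[0,T]$. The remainder $\rho_t=x_t-\varphi_tq-\varepsilon u_t$ starts at zero and satisfies

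$$d\rho_t=F(\varphi_tq)\rho_t\,dt+O(|x_t-\varphi_tq|^2)\,dt+\varepsilon\big(L(x_t)-L(\varphi_tq)\big)d\nu_t.$$

Hence $\|\rho_t\|_{L^2}=O(\varepsilon^2)$. By Taylor's formula, every target satisfies

$$\big\|\varepsilon^{-1}\big(f(x_t)-f(\varphi_tq)\big)-Df(\varphi_tq)u_t\big\|_{L^2}=O(\varepsilon).\tag{13}$$

The constant depends on the law of $(x_0,q)$ only through $\mathbb E|e|^4$.

Take the Kalman–Bucy filter of (5) along the orbit of $q$, with initial mean $0$ and covariance $r\mathbf I$, and feed it $\varepsilon^{-1}(dy_t-g(\varphi_tq)dt)$. Call its output $\hat u_t$. Its gains are bounded uniformly in $q$. By (13) for $g$,

$$u_t-\hat u_t=A_t(q)e+\omega_t+O_{L^2}(\varepsilon).$$

Here $A_t$ is the transition matrix of $F-\Sigma^r_tM$. Given $(x_0,q)$, the vector $\omega_t$ is centered Gaussian with covariance $\Sigma_t^r-rA_tA_t^T$, evaluated at $q$.

Set $\tilde f_t=f(\varphi_tq)+\varepsilon Df(\varphi_tq)\hat u_t$. By (13), the stated formula holds with all coefficients evaluated at $q$. These coefficients are bounded and Lipschitz, so replacing $q$ by $x_0$ costs $O(\varepsilon)$. $\square$

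### A.3 Proof of Proposition 3.1

Let $\ell_K(a)=\min(a^2,K)$, and let $\xi$ be standard normal. Suppose that $(U,S)$ is jointly Gaussian, with $U$ real and $S$ in an $L^2$ space. Let $\sigma^2$ be the posterior variance of $U$ when $S$ is observed in independent unit white noise. Let $(U',S')$ be another pair on the same probability space, also independent of the noise. Then any estimator $\hat U$ based on $S'$ in white noise satisfies

$$\mathbb E\,\ell_K(U'-\hat U)\ge\mathbb E\,\ell_K(\sigma\xi)-c_K\,\mathbb E\min\big(1,|U-U'|+\|S-S'\|\big).\tag{14}$$

Indeed, $\ell_K$ is bounded and Lipschitz, and white noises with means $S$ and $S'$ are within $\|S-S'\|$ in total variation. This reduces (14) to the case $(U',S')=(U,S)$. There the posterior is Gaussian, and its mean is optimal by Anderson's lemma.

*Stabilizable regime.* Consider the filter at time $T$, and condition on $x_0=x$ and on the observations before time $0$. Take

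$$U'=\varepsilon^{-1}\big(f(x_T)-f(\varphi_Tx)\big),\qquad S'_i(t)=\varepsilon^{-1}\sqrt{w_i}\,\big(g_i(x_t)-g_i(\varphi_tx)\big)\quad(0\le t\le T).$$

Let $(U,S)$ be their counterparts in (5) with $u_0=0$. By (13), the last term of (14) is $O(\varepsilon)$ uniformly in $x$. The variance $\sigma^2(x)=\nabla f(\varphi_Tx)^T\Sigma_T^0(x)\nabla f(\varphi_Tx)$ is bounded and continuous. Letting $\varepsilon\to0$ and then $K\to\infty$ gives $\liminf\varepsilon^{-2}C_f^\varepsilon\ge\int\sigma^2d\pi$. By invariance of $\pi$, this integral increases to $C_f(w)$ as $T\to\infty$.

*Noise-free SRB regime.* By F1 and Fatou's lemma, it suffices to bound the risk of arbitrary estimators when $x_0=\gamma(\theta)$ and $\theta$ has a density.

Let $u\sim\mathcal N(0,r\mathbf I)$ be independent of $\theta$. Translations are continuous in $L^1$, so the law of $\theta+\varepsilon u$ tends to that of $\theta$ in total variation. For the bounded loss $\ell_K$, we may therefore replace $\theta$ by $\theta+\varepsilon u$ at a cost $o(1)$, extending $\gamma$ by a constant outside its ball.

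Now condition on $\theta$, and put $x=\gamma(\theta)$ and $x'=\gamma(\theta+\varepsilon u)$. Take

$$U'=\varepsilon^{-1}\big(f(x')-f(x)\big),\qquad S_i'(t)=\varepsilon^{-1}\sqrt{w_i}\,\big(g_i(\varphi_tx')-g_i(\varphi_tx)\big)\quad(t\le0).$$

By the exponential bound in F1 and dominated convergence, $(U',S')$ converges in $\mathbb R\times L^2(-\infty,0]$ to its linearization $(U,S)$ in $u$. So the last term of (14) tends to zero.

Write $D\gamma(\theta)=B(x)P$ with $P$ invertible, and put $p=P^TB^T\nabla f(x)$. Then

$$\sigma^2=p^T\big(r^{-1}\mathbf I+P^TJ_w(x)P\big)^{-1}p,$$

which increases to $\nabla f^T\Sigma_w\nabla f$ as $r\to\infty$. Let $\varepsilon\to0$, $K\to\infty$ and $r\to\infty$, in this order. $\square$

### A.4 Proof of Proposition 3.3

*Part (i).* Fix $\eta>0$. For each $x$, the spaces $\ker O_\tau(x)$ decrease with $\tau$ and are eventually constant. By A2, for almost every $x$ and all large $\tau$, every nonzero $u\in\ker O_\tau(x)$ satisfies $|D_\tau u|^2<e^{\eta\tau}|u|^2$. Compactness of the unit sphere then gives, for large $\kappa$,

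$$D_\tau^TD_\tau\preceq e^{\eta\tau}\mathbf I+\kappa\,O_\tau.\tag{15}$$

Choose $\tau$ and then $\kappa$ so that (15) holds on a set $\mathcal E$ with $\pi(\mathcal E)\ge1-\eta$.

Let $\mathcal Ou=(M^{1/2}D_tu)_{0\le t\le\tau}\in L^2$. On $\mathcal E$, the map $(e^{\eta\tau/2}u,\sqrt\kappa\,\mathcal Ou)\mapsto D_\tau u$ is a contraction. Extending it by zero on the orthogonal complement of its domain gives $D_\tau=A+\mathcal K\mathcal O$, with $\|A\|^2\le e^{\eta\tau}$ and $\|\mathcal K\|^2\le\kappa$. Off $\mathcal E$, take $A=D_\tau$ and $\mathcal K=0$.

On a block of length $\tau$, estimate the tangent state by applying $A$ to the previous estimate and $\mathcal K$ to the new observations. The new error is $A$ times the old one, plus an independent term of bounded covariance. The Kalman filter does at least as well, so

$$\|\Sigma^r_{(k+1)\tau}\|\le a_k\|\Sigma^r_{k\tau}\|+c,$$

where $a_k=e^{\eta\tau}$ if $\varphi_{k\tau}x\in\mathcal E$, and $a_k=e^{2\tau\|F\|_\infty}$ otherwise. Hence $1+\|\Sigma^r_{k\tau}\|\le(1+r+kc)\prod_{j<k}a_j$, and

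$$\int\log\big(1+\|\Sigma^r_{k\tau}\|\big)\,d\pi\le\log(1+r+kc)+k\tau\eta\,(1+2\|F\|_\infty).$$

Intermediate times add only a constant. Since $\eta$ is arbitrary, (i) follows.

*Two facts about (6).* Differentiate $\log\det(\mathbf I+\Sigma)$ and use $\Sigma(\mathbf I+\Sigma)^{-1}\Sigma\succeq\Sigma-\mathbf I$. The derivative is at most $c-\operatorname{tr}(M\Sigma)$, so

$$\int_0^T\operatorname{tr}(M\Sigma_t^r)\,dt\le cT+n\log(1+r).\tag{16}$$

Next, write $\Sigma^r=YX^{-1}$, where $\dot X=-F^TX+MY$, $\dot Y=QX+FY$, $X_0=\mathbf I$ and $Y_0=r\mathbf I$. Liouville's formula gives $\log\det X_T=\int_0^T\operatorname{tr}(M\Sigma^r_t-F)\,dt$. If $\Theta$ is the transition matrix of this linear system on $[0,T]$, then $X_T=\Theta_{11}+r\Theta_{12}$. With $\Omega_T=\Theta_{11}^{-1}\Theta_{12}$, we get

$$\int_0^T\operatorname{tr}\big(M(\Sigma_t^r-\Sigma_t^0)\big)\,dt=\log\det(\mathbf I+r\Omega_T).\tag{17}$$

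The solutions of the linear system with $X_T=0$ are those with $X_0=-\Omega_TY_0$. Substituting $X=-\Omega Y$ shows that $\Omega_T$ is the value at time $0$ of the solution of

$$-\dot\Omega=F^T\Omega+\Omega F+M-\Omega Q\Omega$$

that vanishes at time $T$.

*Part (ii), stabilizable regime.* The last equation is (6) for the reversed flow, with $(F^T,M,Q)$ in place of $(F,Q,M)$. Stabilizability is exactly A2 for this dual system. The proof of (i) used only A2, invariance of $\pi$ and bounded continuous coefficients, so it shows that the mean of (17) is $o(T)$. Also, $\int\operatorname{tr}(M\Sigma_t^0)\,d\pi$ increases to $\sum_iw_iV_i$ as $t\to\infty$, and this limit is finite by (16). This proves (ii).

*Parts (ii) and (iii), noise-free regime.* Put $N_t=J_w(x)+B^TO_tB$, with $B=B(x)$. By (7),

$$\Sigma_w(\varphi_tx)=D_tB\,N_t^{-1}B^TD_t^T.\tag{18}$$

Thus $\frac d{dt}\log\det N_t=\operatorname{tr}(M\Sigma_w)(\varphi_tx)$, and

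$$\int_0^T\operatorname{tr}(M\Sigma_w)(\varphi_tx)\,dt=\log\det J_w(\varphi_Tx)-\log\det J_w(x)+2\log\big|\det D_T|_{E^u(x)}\big|.$$

Divide by $T$. The first two terms on the right tend to zero in probability, by invariance of $\pi$. The third tends to $2\sum_j\lambda_j^+(x)$, by Oseledets' theorem. Birkhoff's theorem for nonnegative functions applies to the left-hand side, and integrating the limit gives (iii).

For (ii), note that here $\Sigma^0=0$ and $\Omega_T=O_T$. Choose an orthonormal basis $(e_j)$ adapted to the forward Lyapunov filtration at $x$. By Hadamard's inequality,

$$\det(\mathbf I+rO_T)\le\prod_j\Big(1+c\int_0^T|D_te_j|^2dt\Big).$$

So (17), divided by $T$, has upper limit at most $2\sum_j\lambda_j^+(x)$. By (16), the reverse Fatou lemma applies, and (ii) follows from (iii). $\square$

### A.5 Proof of Proposition 3.4

Differentiating the inequality in A3 gives $O_\tau\succeq c\,\mathbf I$ on $\mathcal U$, with $c>0$. Comparing the Kalman filter with least squares on $[0,\tau]$ gives $\Sigma_\tau^r\preceq c_0\mathbf I$ on $\mathcal U$ for all $r$. So for each $T\ge\tau$, the limit $\Sigma_T^\infty=\lim_{r\to\infty}\Sigma_T^r$ is bounded on $\mathcal U$, and $\|A_T\|^2\le c_T/r$ there.

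The statistic $\hat\Gamma=\int_{-\tau}^0k(t+\tau)\,dy_t$ differs from $\Gamma(x_{-\tau})$ by $O(\varepsilon)$ in $L^4$. Choose $\tilde x$ in a countable dense subset of $\mathcal U$ so as to minimize $|\Gamma(\tilde x)-\hat\Gamma|$ up to $\varepsilon$. By A3,

$$|\tilde x-x_{-\tau}|\le2|\hat\Gamma-\Gamma(x_{-\tau})|+\varepsilon.$$

Hence $q=\varphi_\tau\tilde x$ satisfies the hypotheses of Lemma 2.2, and it depends only on the observations. Letting $\varepsilon\to0$ and then $r\to\infty$, we get

$$\limsup_{\varepsilon\to0}\varepsilon^{-2}C_f^\varepsilon(w)\le\int\nabla f(x)^T\,\Sigma_T^\infty(\varphi_{-T}x)\,\nabla f(x)\,d\pi.$$

On the support of $\pi$, the matrices $\Sigma_T^\infty(\varphi_{-T}x)$ decrease with $T$ to a limit $\bar\Sigma(x)\preceq c_0\mathbf I$. It remains to show that $\bar\Sigma=\Sigma_w$ almost everywhere.

First, $\bar\Sigma\succeq\Sigma_w$. In the stabilizable regime this follows from $\Sigma^\infty_T\succeq\Sigma^0_T$. In the noise-free regime,

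$$p^T\Sigma_T^\infty(\varphi_{-T}x)\,p=\sup_u\Big(2p^Tu-\int_{-T}^0|M^{1/2}D_tu|^2dt\Big).$$

Restricting $u$ to $E^u(x)$ and extending the integral to $-\infty$ can only lower this value, and gives $p^T\Sigma_w(x)p$.

Both $\bar\Sigma$ and $\Sigma_w$ solve (6) along almost every orbit, as limits of solutions or by (18). In particular $\bar\Sigma(\varphi_tx)\preceq\Sigma_t^{c_0}(x)$, so Proposition 3.3(ii) gives

$$\int\operatorname{tr}(M\bar\Sigma)\,d\pi\le\int\operatorname{tr}(M\Sigma_w)\,d\pi.$$

The difference $E=\bar\Sigma-\Sigma_w\succeq0$ therefore satisfies $ME=0$ almost everywhere. Subtracting the two Riccati equations leaves $\dot E=FE+EF^T$, so $E(\varphi_tx)=D_tE(x)D_t^T$. Consequently,

$$\operatorname{tr}\big(O_\tau(x)E(x)\big)=\int_0^\tau\operatorname{tr}(ME)(\varphi_tx)\,dt=0.$$

Since $O_\tau\succ0$, we conclude that $E=0$ almost everywhere. $\square$
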